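# Learning Any Zero-sum Stochastic Game at the Rate of an Agent Who Knows It

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study online learning against an arbitrary opponent in average-reward zero-sum stochastic games whose diameter and bias span may be infinite. We propose CERT-ZSG, a single algorithm whose regret in **every** finite game is, for large horizons $T$, within a factor $\log^3T$ of one plus the best regret of an agent who knows the game. Regret is the expected largest shortfall up to time $T$, measured against the value of the worst state. The common rate is $T^\alpha$ for a rational $\alpha$. If solving the Bellman inequality to accuracy $\epsilon$ requires span of order $\epsilon^{-p}$, then $\alpha=p/(p+1)$ for $p\ge1$, and $\alpha\le1/2$ otherwise. Every rational exponent in $[1/2,1)$ occurs.

## 1 INTRODUCTION

In online competitive reinforcement learning, an agent plays an unknown game against an opponent that it cannot control. When the interaction never restarts, the natural model is a zero-sum stochastic game (SG) with the average-reward criterion.

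For this model, Jafarnia-Jahromi et al. (2024) showed that the posterior sampling algorithm PSRL-ZSG has Bayesian regret $\tilde O(HS\sqrt{AT})$. Here $S$ and $A$ count states and joint actions. Every game in the support of their prior has finite diameter, and its Bellman equation has a solution of span at most $H$. They regard finite diameter as essential, because the opponent could otherwise trap the agent in a bad state.

That argument concerns states of lower value. It says nothing about games in which all states have the same value and yet *no finite $H$ exists*. In such a game the agent approaches the value only by playing some actions more and more rarely, and approximate bias functions diverge. We ask what replaces $H$ there, and how much of the resulting regret is due to not knowing the game.

We find that $H$ is replaced by its rate of divergence, and that ignorance costs only logarithmic factors. Our algorithm, *Certificate learning for Zero-sum Stochastic Games* (CERT-ZSG), needs no assumption on the transition kernel and is not told the rate.

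### Related Literature

SGs go back to Shapley (1953). Bewley and Kohlberg (1976) used Puiseux series to prove that the normalized finite-horizon values converge, and Mertens and Neyman (1981) proved that the limit is the average-reward value. Bolte et al. (2015) extended the algebraic method to definable games. These works assume that the game is known.

In Markov decision processes (MDPs), regret is governed by the diameter (Jaksch et al., 2010) or the bias span (Bartlett and Tewari, 2009; Fruit et al., 2018). Boone and Zhang (2024) and Zamir et al. (2026) adapt to an unknown span. The span of a finite MDP is always finite, so our question does not arise.

**Stochastic Games.** Square-root regret against arbitrary opponents is known for episodic games (Xie et al., 2020), even with hidden opponent actions (Liu et al., 2026). In matrix games, the expected shortfall at time $T$ can be polylogarithmic (Maiti et al., 2023; Zhang, 2026). For average rewards, Wei et al. (2017) obtain $\tilde O(T^{2/3})$ under finite diameter and $\tilde O(\sqrt T)$ under ergodicity. We know of no published algorithm that attains the optimal exponent game by game.

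**Comparison with PSRL-ZSG.**

- *Scope.* We allow every finite game, and the opponent may know the kernel. Against such an opponent, posterior sampling can have linear regret even in matrix games (O'Donoghue et al., 2021).
- *Rate.* Suppose accuracy $\epsilon$ needs span $H\approx\epsilon^{-p}$, with $p\geq 1$. Balancing $\epsilon T$ against $H\sqrt T$ suggests the exponent $\frac{2p+1}{2p+2}$. Balancing it against the minimax rate $\sqrt{HT}$ suggests $\frac{p+1}{p+2}$. The true exponent is $\frac p{p+1}$, because the diverging span adds to $\sqrt T$ instead of multiplying it.
- *Bounded span.* Our subroutine alone has regret $\tilde O(S\sqrt{(1+H)AT})$ in each game of span at most $H$.

Several ingredients are borrowed. The set of known state-action pairs comes from R-max (Brafman and Tennenholtz, 2002), and optimistic doubling episodes from Jaksch et al. (2010). Our certificates are span-constrained versions of the risk-sensitive equation of Howard and Matheson (1972). Estimating an exponent by comparing scales has a precedent in Gur et al. (2022), and saving reward before taking risks in Wu et al. (2016).

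## 2 PRELIMINARIES

An SG has a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\mathcal A^1\times\mathcal A^2$, a known reward $r:\mathcal S\times\mathcal A\to[-1,0]$, and an unknown kernel $\theta$. Let $S=|\mathcal S|$, $A=|\mathcal A|$ and $\mathcal X=\mathcal S\times\mathcal A$.

At time $t$ the players see $s_t$ and act simultaneously. Both then observe $x_t=(s_t,a^1_t,a^2_t)$. The agent receives $r_t=r(x_t)$, and $s_{t+1}\sim\theta(\cdot|x_t)$. The policies $\pi^1$ of the agent and $\pi^2$ of the opponent are randomized and history-dependent.

The Shapley operator is
$$(\mathcal Tv)(s)=\operatorname{val}\Big\{r(s,\cdot,\cdot)+\sum_{s'}\theta(s'|s,\cdot,\cdot)v(s')\Big\},$$
and $V_n=\mathcal T^n0$ is the value of the $n$-step game. Our benchmark is
$$J=J(\theta):=\lim_{n\to\infty}\min_sV_n(s)/n,$$
the smallest average-reward value of a state. It is the usual value whenever that does not depend on the initial state, in particular under finite diameter.

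**Regret.** Define
$$R_T(\pi^1,\theta):=\max_{s_1}\sup_{\pi^2}\mathbb E\Big[\max_{0\le n\le T}\sum_{t=1}^n(J-r_t)\Big],\qquad R_T^*(\theta):=\inf_{\pi^1}R_T(\pi^1,\theta).\tag{1}$$
Thus $R^*_T$ is the best regret of an agent who knows $\theta$. The prior average of $R_T(\pi^1,\theta)$ is an upper bound on the Bayesian regret of Jafarnia-Jahromi et al., which uses only $n=T$.

**Diverging Span.** Write $\operatorname{sp}(v)=\max v-\min v$. For $\epsilon>0$, let
$$H(\epsilon):=\min\{\operatorname{sp}(v):\mathcal Tv\ge v+J-\epsilon\}.$$
This is finite by a standard construction (cf. Gaubert and Gunawardena, 2004):
$$\text{if }V_n\ge ng,\text{ then }v=\max_{0\le t<n}(V_t-tg)\text{ satisfies }\mathcal Tv\ge v+g.\tag{2}$$
Indeed, monotonicity gives $\mathcal Tv\ge g+\max_{1\le t\le n}(V_t-tg)\ge g+v$.

Call a set or function *definable* if a first-order formula describes it using real constants, $+$, $\times$, $<$, and the exponential function restricted to $[-2,2]$.

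**Fact 2.1** (van den Dries, 1986; van den Dries and Miller, 1996). *A definable family of nonempty sets has a definable selection. A definable function $f:(0,1)\to\mathbb R$ either vanishes near $0$ or satisfies $f(y)\sim cy^q$ as $y\downarrow0$, with $c\ne0$ and $q$ rational.*

Applying the fact again to $f(y)-cy^q$ gives $f(y)=cy^q(1+O(y^\delta))$ for some $\delta>0$. The function $H(\cdot)$ is definable, so
$$1+H(\epsilon)=\Theta(\epsilon^{-p})\quad\text{for a rational }p=p(\theta)\ge0.$$
If the Bellman equation $\mathcal Tv=v+J$ has a solution, then $p=0$.

Unless called absolute, constants may depend on the game. We assume $T\ge16$.

## 3 CERTIFICATE LEARNING FOR STOCHASTIC GAMES

Fix a set $K\subseteq\mathcal X$ of *known* pairs and a *scale* $h\ge1$. Given $g\in[-1,0]$ and $v:\mathcal S\to[0,h]$, define for $x=(s,a^1,a^2)$
$$\xi(x,s')=\begin{cases}g-r(x)+v(s)-v(s'),&x\in K,\\ g-h,&x\notin K.\end{cases}$$
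The second line is a lower bound on the first, so unknown pairs are treated optimistically. Note that $|\xi|\le2h$.

Let $\pi$ be a stationary policy of the agent. We call $(g,v,\pi)$ a *$(K,h)$-certificate for $\theta$* if
$$\mathbb E_{a^1\sim\pi(\cdot|s),\;s'\sim\theta(\cdot|x)}\big[e^{\xi(x,s')/h}\big]\le1\quad\text{for all }s,a^2.\tag{3}$$
Let $G^K_h(\theta)$ be the largest $g$ in such a certificate. It exists by compactness, since $g=-1$, $v=0$ is feasible. Write $G_h=G_h^{\mathcal X}$.

Let $N_t(x)$ count the visits to $x$ before time $t$, and let $\hat\theta_t$ be the empirical kernel, arbitrary at unvisited pairs. Put $d(P,Q)=\sum_{s}(\sqrt{P(s)}-\sqrt{Q(s)})^2$ and $\beta=S\log(T+1)+\log(SAT^2)$. The confidence set is
$$\mathcal C_t=\big\{\tilde\theta:N_t(x)\,d\big(\tilde\theta(\cdot|x),\hat\theta_t(\cdot|x)\big)\le\beta\text{ for all }x\big\}.$$

> **Subroutine PLAY$(K,h)$.** Repeat the following episode until interrupted.
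>
> 1. At the start time $\tau$, choose $\tilde\theta\in\mathcal C_\tau$ and a $(K,h)$-certificate $(g,v,\pi)$ for $\tilde\theta$ with $g$ as large as possible.
> 2. Follow $\pi$ until $N_t(x)\ge\max\{1,2N_\tau(x)\}$ for some $x$.

A larger scale permits a larger gain but makes each mistake more expensive. CERT-ZSG chooses the scale by examining how the gain grows at three small scales.

There is one danger. The opponent may hide some actions, so that the known part of the game calls for a much larger scale than the true game can afford. The warm-up in Step 4 protects against this.

> **Algorithm 1: CERT-ZSG**
>
> **Input:** $T$. Set $L=\lceil\log^2T\rceil$ and $\ell=\lceil\log\log T\rceil$.
>
> Play in phases. A phase ends, interrupting any call, as soon as $K=\{x:N_t(x)\ge L\}$ changes. In a phase that starts at time $t$:
>
> 1. Compute $\Delta_1=G^K_{2\ell}(\hat\theta_t)-G^K_{\ell}(\hat\theta_t)$ and $\Delta_2=G^K_{4\ell}(\hat\theta_t)-G^K_{2\ell}(\hat\theta_t)$.
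> 2. If $\min\{\Delta_1,\Delta_2\}\le e^{-\ell/4}$, set $\hat\alpha=0$. Otherwise, let $\hat\gamma$ be a positive fraction with denominator at most $\lceil\log\ell\rceil$ that is closest to $\log_2(\Delta_1/\Delta_2)$, and set $\hat\alpha=1/(1+\hat\gamma)$.
> 3. Set $h=\ell T^{\hat\alpha}$.
> 4. Run PLAY$(K,\ell)$ for $\lceil\ell Lh\rceil$ steps.
> 5. Run PLAY$(K,h)$ for the rest of the phase.

**Theorem 3.1.** *For every finite game $\theta$ there is $T_0$ such that, for all $T\ge T_0$,*
$$R_T(\text{CERT-ZSG},\theta)\le\big(1+R_T^*(\theta)\big)\log^3T.$$

The next theorem identifies this rate.

**Theorem 3.2.** *For every finite game, $1+R_T^*=\Theta(T^\alpha)$ for a rational $\alpha\in[0,1)$. Moreover:*

*(a) If $p\ge1$, then $\alpha=p/(p+1)$. If $p<1$, then $\alpha\le1/2$.*

*(b) $R^*_T=O(\sqrt T+\Gamma_T)$, where $\Gamma_T=\max_{n\le T}\max_s|V_n(s)-nJ|$.*

*(c) Every rational $\alpha\in[1/2,1)$ occurs in a game with deterministic transitions and state-independent value, in which the maximum over $n$ in (1) is always attained at $n=T$.*

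When the scale is supplied, the guarantee holds at every horizon. Let $W=CS^2A\log^2(SAT)$ for a sufficiently large absolute constant $C$.

**Theorem 3.3.** *Run PLAY$(\mathcal X,h)$ for $T$ steps.*

*(a) If $h\ge20(1+R_T^*)$, the regret is at most $h(W+4)$.*

*(b) If the Bellman equation has a solution of span at most $H$, the regret is at most $(H+2)T/h+hW+3$.*

Tuning $h$ in (b) gives $O(S\sqrt{(1+H)AT}\log(SAT))$ with an absolute constant. Since (b) is linear in $H$, the same bound holds for Bayesian regret when $H$ bounds only the prior *mean* of the span.

## 4 ANALYSIS

The central observation is that certificates describe an informed agent up to absolute constants, and can be learned at a cost proportional to their scale. The remaining difficulty is to choose the scale while the opponent controls what is revealed. Throughout, $\theta$ is the true kernel and $G_h^K=G_h^K(\theta)$.

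### 4.1 Proof of Theorem 3.1

Lemma 4.1 collects basic properties, and Lemma 4.2 characterizes $R_T^*$. Lemma 4.3 bounds the shortfall of PLAY, and Lemma 4.4 shows that Step 2 finds the right exponent. We then sum over phases.

**Lemma 4.1.**

*(a) If (3) holds with right side $e^\delta$ or $1+\delta$, where $\delta\ge0$, then $G^K_h\ge g-h\delta$.*

*(b) $G^K_h$ is nondecreasing in $h$, and $G_h^K\ge G_h$.*

*(c) $|G^K_h(\theta)-G_h^K(\theta')|\le8h\max_{x\in K}\|\theta(\cdot|x)-\theta'(\cdot|x)\|_1$.*

*(d) If $g\le0$, $\mathcal Tv\ge v+g$ and $\operatorname{sp}(v)\le H$, then $G_h\ge g-(H+2)/h$.*

*Proof.* (a) Lowering $g$ by $h\delta$ multiplies the left side of (3) by $e^{-\delta}$. If this takes $g$ below $-1$, the claim is trivial.

(b) For $h'\ge h$, Jensen's inequality gives $\mathbb Ee^{\xi/h'}\le(\mathbb Ee^{\xi/h})^{h/h'}$. Raising $h$ or shrinking $K$ can only lower $\xi$.

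(c) Changing the kernel changes the left side of (3) by at most $e^2$ times the displayed maximum. Apply (a).

(d) We may assume $g\ge-1$ and $H\le h$, as the claim is otherwise trivial. Shift $v$ into $[0,H]$, and let $\pi$ be optimal in the matrix games defining $\mathcal Tv$. Put $z=1+(H-v)/h\in[1,2]$ and $y=(g-r(x))/h$. Since $|y|\le1/h$ and $e^y\le1+y+y^2$,
$$\mathbb E[e^yz(s')]\le\mathbb E[z(s')+y]+\frac{H+2}{h^2}\le z(s)+\frac{H+2}{h^2}.$$
Divide by $z(s)\geq 1$ and apply (a) to the potential $h\log(2/z)$. ∎

**Lemma 4.2.** *We have $G_h\uparrow J$ as $h\to\infty$. Moreover,*
$$R_T^*\le2h+T(J-G_h)\quad\text{for all }h\ge1,\tag{4}$$
$$T(J-G_h)\le h\quad\text{for }h=20(1+R_T^*).\tag{5}$$

*Proof.* Let the agent follow an $(\mathcal X,h)$-certificate with $g=G_h$. Against any opponent, $X_n=\exp\big(\sum_{t\le n}\xi(x_t,s_{t+1})/h\big)$ is a supermartingale with $X_0=1$. Ville's inequality gives $\mathbb P(\max_nX_n\ge e^y)\le e^{-y}$, so $\mathbb E\log\max_nX_n\le1$. By telescoping, $\sum_{t\le n}(G_h-r_t)\le h\log X_n+h$. Hence
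$$\mathbb E\max_{n\le T}\sum_{t\le n}(G_h-r_t)\le2h.$$
It follows that $V_T\ge TG_h-2h$ for all $T$, so $G_h\le J$, and (4) follows. Lemma 4.1(d) gives $G_h\ge J-\epsilon-(H(\epsilon)+2)/h$ for each $\epsilon>0$. Thus $G_h\uparrow J$.

To prove (5), put $\rho=1+R_T^*$ and $h=20\rho$. Fix a policy $\pi^1$ with regret at most $\rho$. For positive $z$, define
$$(\Psi z)(s)=\min_{q^1}\max_{q^2}\mathbb E_{a^1\sim q^1,\,a^2\sim q^2,\,s'\sim\theta(\cdot|x)}\big[e^{(J-r(x))/h}z(s')\big].$$
This operator is monotone and positively homogeneous, and the minimum and maximum commute. Set $z_0=1$ and $z_{n+1}=\max\{1,\Psi z_n\}$. The sequence is nondecreasing. We claim that $Z:=\max_sz_T(s)\le e$.

Start at a state attaining $Z$. At time $t$, let the opponent use an optimal mixed action for $(\Psi z_{T-t})(s_t)$. Write $Y_n=\sum_{t\le n}(J-r_t)$, and let $\tau\le T$ be the first $n\ge0$ with $z_{T-n}(s_{n+1})=1$ or $Y_n>4\rho$.

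The process $e^{Y_n/h}z_{T-n}(s_{n+1})$ stopped at $\tau$ is a submartingale. Also $Y_\tau\le4\rho+1\le h/4$, and Markov's inequality applied to $\max_nY_n$ gives $\mathbb P(Y_\tau>4\rho)\le1/4$. Therefore
$$Z\le e^{1/4}(1+Z/4),$$
which implies $Z<2$.

Now set $z=\min_{0\le n\le T}e^{-n/T}z_n$, with values in $[1/e,1]$. The term $n=0$ may be dropped from the minimum, because $e^{-1}z_T\le z_0$. Hence
$$\Psi z\le\min_{0\le n<T}e^{-n/T}z_{n+1}=e^{1/T}z.$$
Take $g=J$, $v=-h\log z$, and the minimizing mixed actions in $\Psi z$. They satisfy (3) with right side $e^{1/T}$, so Lemma 4.1(a) gives (5). ∎

In the variables $1/h$ and $v/h$, condition (3) is definable, since $|\xi/h|\le2$. Let $J^K=\lim_{h\to\infty}G_h^K\ge J$. By Fact 2.1, either $G_h^K=J^K$ for all large $h$, in which case we set $\gamma_K=\infty$, or
$$J^K-G_h^K=c_Kh^{-\gamma_K}\big(1+O(h^{-\delta})\big)\tag{6}$$
with $c_K,\delta>0$ and $\gamma_K>0$ rational. Put $\alpha_K=1/(1+\gamma_K)$ and $\alpha=\alpha_{\mathcal X}$. Lemma 4.2 then yields
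$$1+R_T^*=\Theta\Big(\inf_{h\ge1}\{h+T(J-G_h)\}\Big)=\Theta(T^\alpha).\tag{7}$$

**Lemma 4.3.** *Consider $T$ steps made of consecutive calls to PLAY, with arguments and interruptions determined by the history. Against any opponent, the following holds with probability at least $1-3/T$. We have $\theta\in\mathcal C_t$ for all $t\le T$, and every time interval $I$ inside a call PLAY$(K,h)$ satisfies*
$$\sum_{t\in I}(G_h^K-r_t)\le h\Big(W+3\sum_{t\in I}\mathbf 1(x_t\notin K)\Big).$$

*Proof.* The empirical law $\hat P$ of $n$ independent draws from a law $P$ on $\mathcal S$ satisfies $\mathbb P(n\,\mathrm{KL}(\hat P\|P)>\beta)\le(n+1)^Se^{-\beta}$ (Cover and Thomas, 2006, Theorem 11.2.1). Since $d\le\mathrm{KL}$, a union bound over $x$ and $n\le T$ shows that $\theta\in\mathcal C_t$ for all $t$, except with probability $1/T$.

Let $\tilde\theta_t,g_t,v_t,h_t$ be the objects in use at time $t$, and let $\xi_t$ be the corresponding value of $\xi(x_t,s_{t+1})$. Put $d_t=d(\theta(\cdot|x_t),\tilde\theta_t(\cdot|x_t))\in[0,2]$. On the event above, the triangle inequality for $\sqrt d$ and the doubling rule give $d_t\le8\beta/(N_t(x_t)+1)$. Thus
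$$\sum_{t\le T}d_t\le8\beta SA(1+\log T).\tag{8}$$

Let $\mathbb E_t$ condition on the history up to $s_t$, and put $\bar d_t=\mathbb E_td_t$. As $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{\bar d_t/4-d_t/2}\le1$. By Markov's inequality, except with probability $1/T$,
$$\sum_{t\le T}\bar d_t\le2\sum_{t\le T}d_t+4\log T.\tag{9}$$

We next use a Hellinger change of measure of a familiar kind (cf. Foster et al., 2021). For $0\le f\le3$,
$$\mathbb E_Pf\le\tfrac12(1+\mathbb E_Qf^2)+4d(P,Q).\tag{10}$$
To check it, put $\zeta=\sqrt P-\sqrt Q$ and sum the pointwise inequality
$$(P-Q)(f-1)=(2\sqrt Q\,\zeta+\zeta^2)(f-1)\le\tfrac12Q(f-1)^2+4\zeta^2.$$

Apply (10) to $f=e^{\xi(x_t,\cdot)/(2h_t)}\le e$, with $P=\theta(\cdot|x_t)$ and $Q=\tilde\theta_t(\cdot|x_t)$. Averaging over the actions and using (3) gives $\mathbb E_te^{\xi_t/(2h_t)}\le e^{4\bar d_t}$. Markov's inequality and a union bound over at most $T^2$ intervals show that, except with probability $1/T$,
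$$\sum_{t\in I}\frac{\xi_t}{2h_t}\le4\sum_{t\in I}\bar d_t+3\log T\quad\text{for all intervals }I.\tag{11}$$

Suppose that all three events hold and that $I$ lies in a call PLAY$(K,h)$. Optimism gives $g_t\ge G_h^K$, and the definition of $\xi$ gives
$$g_t-r_t\le\xi_t+v_t(s_{t+1})-v_t(s_t)+3h\mathbf 1(x_t\notin K).$$
The potential terms sum to at most $h$ in each episode. A call has at most $1+SA(1+\log_2T)$ episodes. Combining this with (8), (9) and (11) proves the lemma. ∎

**Lemma 4.4.** *For all sufficiently large $T$, on the event of Lemma 4.3, every phase has $\hat\alpha=\alpha_K$.*

*Proof.* For $x\in K$,
$$\|\hat\theta_t(\cdot|x)-\theta(\cdot|x)\|_1\le2\sqrt{\beta/L}=O(e^{-\ell/2}).$$
By Lemma 4.1(c), $\Delta_1$ and $\Delta_2$ are within $O(\ell e^{-\ell/2})$ of their values under $\theta$. If $\gamma_K=\infty$, those values are zero for large $\ell$, so Step 2 returns $0$.

Otherwise, (6) gives
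$$\Delta_j=c_K(1-2^{-\gamma_K})(j\ell)^{-\gamma_K}\big(1+O(\ell^{-\delta})\big),\qquad j=1,2.$$
Both numbers eventually exceed $e^{-\ell/4}$, and $\log_2(\Delta_1/\Delta_2)=\gamma_K+O(\ell^{-\delta})$. The candidate fractions in Step 2 are at least $\lceil\log\ell\rceil^{-2}$ apart, and they eventually include $\gamma_K$. Hence $\hat\gamma=\gamma_K$. There are finitely many sets $K$, so one threshold on $T$ serves them all. ∎

We now complete the proof of Theorem 3.1. Take $T$ large and work on the event of Lemma 4.3. At most $SAL$ steps visit a pair outside the current $K$. So the bound of that lemma is at most $C_1Lh$, where $C_1$ depends only on $S$ and $A$. We bound $\sum(J-r_t)$ over an arbitrary initial segment of a phase, with $h=\ell T^{\alpha_K}$.

*Case 1: $J^K=J$.* Lemma 4.1(b) gives $\gamma_K\ge\gamma_{\mathcal X}$, so $\alpha_K\le\alpha$. The warm-up costs at most its length. The shortfall is therefore at most
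$$\lceil\ell Lh\rceil+C_1Lh+T(J-G_h^K).$$
The last term is $O(T^{\alpha_K})$ by (6), and it vanishes if $\gamma_K=\infty$. The total is $O(\ell^2LT^\alpha)$.

*Case 2: $J^K>J$.* Here $\alpha_K$ may exceed $\alpha$. Put $\kappa=(J^K-J)/2$. For large $T$ we have $G^K_h\ge G^K_\ell\ge J+\kappa$ and $\kappa\ell\ge C_1$. After $n$ warm-up steps, the shortfall is at most $C_1L\ell-\kappa n$. At any time after the warm-up, it is at most
$$C_1L\ell-\kappa\ell Lh+C_1Lh\le C_1L\ell.$$
Thus the surplus from the warm-up pays for the larger scale.

There are at most $SA+1$ phases, and the failure event contributes at most $3$ to the expectation. The regret is therefore $O(\ell^2LT^\alpha)$, uniformly over opponents and initial states. Since $\ell^2L=o(\log^3T)$, the theorem follows from (7). ∎

**Remark 4.5.** The threshold $T_0$ must depend on the kernel, for any algorithm. Consider a state with two actions. Waiting pays $-1/2$. Trying pays $-1$ and, with probability $q$, leads to an absorbing state of reward $0$. Then $R_T^*=0$ for $q=0$, and $R_T^*\le\sqrt T$ for $q=T^{-1/2}$. A policy with regret at most $\sqrt T/4$ in the first game tries at most $\sqrt T/2$ times in expectation. In the second game it then fails to leave with probability at least $1/2$, so its regret is at least $T/4$.

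### 4.2 Proof of Theorem 3.2

The first assertion is (7). Part (a) rests on the next lemma, which removes the factor $H$ from Lemma 4.1(d). The idea is to use more accurate approximate solutions at states of higher bias. This creates slack on every large jump of the potential.

**Lemma 4.6.** *If $p>0$, then $J-G_h=O(h^{-1/p}+h^{-1})$ and $J-G_h=\Omega(h^{-1/p})$.*

*Proof.* By Jensen's inequality, an optimal $(\mathcal X,h)$-certificate satisfies $\mathcal Tv\ge v+G_h$. As $H(\cdot)$ is unbounded, $G_h<J$ and $H(J-G_h)\le h$. This is the lower bound.

For the upper bound, note that $J>-1$, since otherwise $H(\cdot)=0$. Select definably $v_\epsilon$ with $\mathcal Tv_\epsilon\ge v_\epsilon+J-\epsilon$ and $\operatorname{sp}(v_\epsilon)=H(\epsilon)$. Let $\pi_\epsilon$ be optimal in the matrix games defining $\mathcal Tv_\epsilon$.

By Fact 2.1, each difference $v_\epsilon(s')-v_\epsilon(s)$ either stays bounded or diverges like a power as $\epsilon\downarrow0$. Group states with bounded differences into classes $\mathcal S_1,\dots,\mathcal S_m$, in increasing order of $v_\epsilon$. Choosing a reference state in each class, we can write, up to an additive constant,
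$$v_\epsilon(s)=\sum_{i<j}u_i(\epsilon)+w_\epsilon(s)\quad\text{for }s\in\mathcal S_j.$$
Here $|w_\epsilon|\le B$ for small $\epsilon$, and $u_i(\epsilon)\sim c_i\epsilon^{-p_i}$ with $c_i>0$ and $0<p_i\le p$.

Choose $\sigma\in(0,1)$ so that $u_i(\sigma\epsilon)\ge3u_i(\epsilon)$ for all $i$ and all small $\epsilon$. Put $\epsilon_j=\sigma^{2j}\epsilon$ and $\tilde u_i=u_i(\sigma^{2i+1}\epsilon)$. Then
$$\tilde u_i\ge3u_i(\epsilon_j)\ \text{ if }i\ge j,\qquad\tilde u_i\le\tfrac13u_i(\epsilon_j)\ \text{ if }i<j.\tag{12}$$
For $s\in\mathcal S_j$, define
$$\tilde v(s)=\sum_{i<j}\tilde u_i+w_{\epsilon_j}(s),\qquad\tilde\pi(\cdot|s)=\pi_{\epsilon_j}(\cdot|s).$$
We have $1+\operatorname{sp}(\tilde v)\le C_2\epsilon^{-p}$ for a constant $C_2$. Given a large $h$, take $\epsilon=(C_2/h)^{1/p}$ and $g=J-\epsilon$.

Fix $s\in\mathcal S_j$ and $a^2$. Draw $a^1\sim\tilde\pi(\cdot|s)$ and $s'\sim\theta(\cdot|x)$, and let
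$$\xi=g-r(x)+v_{\epsilon_j}(s)-v_{\epsilon_j}(s'),\qquad\tilde\xi=g-r(x)+\tilde v(s)-\tilde v(s').$$
Then $\mathbb E\xi\le0$, because $\epsilon_j\le\epsilon$. Also $|\tilde\xi|\le h$.

The function $\psi(y)=h(e^{y/h}-1)$ is at most $y+y^2/h$ on $[-h,h]$, at most $y/2$ on $[-h,0]$, and at most $2y$ on $[0,h]$. Let $U$ be the sum of the gaps $u_i(\epsilon_j)$ between the classes of $s$ and $s'$. If these classes differ, then $U\to\infty$ as $\epsilon\downarrow0$. For small $\epsilon$, (12) gives three cases.

- If $s'$ is in the same class, then $\tilde\xi=\xi$ and $\psi(\tilde\xi)\le\xi+(1+2B)^2/h$.
- If $s'$ is in a higher class, then $\xi=-U+O(1)$ and $\tilde\xi\le-3U+O(1)$. Hence $\psi(\tilde\xi)\le-\frac32U+O(1)\le\xi$.
- If $s'$ is in a lower class, then $\xi=U+O(1)$ and $0\le\tilde\xi\le U/3+O(1)$. Hence $\psi(\tilde\xi)\le\frac23U+O(1)\le\xi$.

Taking expectations gives $\mathbb Ee^{\tilde\xi/h}\le1+(1+2B)^2/h^2$. Shift $\tilde v$ into $[0,h]$. Lemma 4.1(a) now gives $G_h\ge J-\epsilon-(1+2B)^2/h$. ∎

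*Part (a).* If $p\ge1$, Lemma 4.6 gives $\gamma_{\mathcal X}=1/p$, so $\alpha=p/(p+1)$. If $0<p<1$, it gives $\gamma_{\mathcal X}\ge1$. If $p=0$, then $H(\cdot)$ is bounded, and Lemma 4.1(d) gives $\gamma_{\mathcal X}\ge1$.

*Part (b).* By (a), we may assume $p\ge1$. Apply (2) with $n=T$ and $g=J-\Gamma_T/T$. The resulting $v$ takes values in $[0,2\Gamma_T]$. Since $H(\cdot)$ is unbounded, $\Gamma_T>0$ and $H(\Gamma_T/T)\le2\Gamma_T$. Thus $(T/\Gamma_T)^p=O(1+\Gamma_T)$, which gives $\Gamma_T=\Omega(T^{p/(p+1)})$.

*Part (c).* We use a ladder in the spirit of the Purgatory game of Hansen et al. (2009). Fix integers $m\ge k\ge1$. The states are $0,\dots,m$, and each player has actions $0,\dots,k$. State $m$ is absorbing with reward $0$. At a state $i<m$:

- If $a^1=a^2+1$, the reward is $0$ and the next state is $i+1$.
- If $a^1=a^2=0$, the reward is $-1$ and the state is unchanged.
- If $a^1=a^2\ge1$, the reward is $-1$ and the next state is $0$.
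- Otherwise, the reward is $0$ and the state is unchanged.

Put $w_i=1+v(i)-v(0)$ and $u=w_{i+1}-w_i$. The inequality $(\mathcal Tv)(i)\ge v(i)-\epsilon$ says that some distribution $(q_0,\dots,q_k)$ satisfies, with $q_{k+1}:=0$,
$$q_0\le\epsilon+q_1u,\qquad q_bw_i\le\epsilon+q_{b+1}u\quad(1\le b\le k).\tag{13}$$

With $y=\epsilon^{-1/k}$, the choices $w_i=(1+y)^i$ and $q\propto(w_i,y^{-1},\dots,y^{-k})$ satisfy (13). So every state has value $0$, and $H(\epsilon)=O(\epsilon^{-m/k})$.

Conversely, suppose that (13) holds and $w_i\ge1$. Put $y=\max\{1,u/w_i\}$. Backward induction on $b$ bounds every $q_b$ by $(k+1)\epsilon y^k$, so $1\le(k+1)^2\epsilon y^k$. For $\epsilon<(k+1)^{-2}$, this forces
$$w_{i+1}\ge\big((k+1)^2\epsilon\big)^{-1/k}w_i.$$
Induction from $w_0=1$ gives $H(\epsilon)=\Omega(\epsilon^{-m/k})$.

Hence $p=m/k$ and $\alpha=m/(m+k)$, which ranges over all rationals in $[1/2,1)$. Finally, $J-r_t\ge0$ at every step, so the maximum in (1) is attained at $n=T$. ∎

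### 4.3 Proof of Theorem 3.3

Lemma 4.3 with $K=\mathcal X$ bounds the regret by $T(J-G_h)+hW+3$. Part (a) follows from (5) and the monotonicity of $G_h$. Part (b) follows from Lemma 4.1(d). ∎

## 5 CONCLUSIONS

We proposed CERT-ZSG, which learns every finite zero-sum SG against an arbitrary opponent at the rate of an informed agent, up to logarithmic factors. Neither finite diameter nor a solution of the Bellman equation is needed. Regret $\tilde O(\sqrt T)$ is attainable exactly when the span of approximate solutions grows no faster than $1/\epsilon$. Faster growth forces a larger exponent, even when the game is known.

The result has three limits. Theorem 3.1 is asymptotic, and our threshold $T_0$ is very large and not explicit. We make no claim of computational efficiency. Finally, optimality refers to the largest shortfall in (1). Our upper bounds also cover the expected shortfall at time $T$ alone, and they are tight for it up to logarithms in the games of Theorem 3.2(c). Whether one algorithm is optimal in every game for that weaker criterion remains open.

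## References

- Bartlett, P. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- Bewley, T. and Kohlberg, E. (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.* 1.
- Bolte, J., Gaubert, S. and Vigeral, G. (2015). Definable zero-sum stochastic games. *Math. Oper. Res.* 40.
- Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
- Brafman, R. and Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3.
- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Fruit, R., Pirotta, M., Lazaric, A. and Ortner, R. (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. arXiv:1802.04020.
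- Gaubert, S. and Gunawardena, J. (2004). The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. AMS* 356.
- Gur, Y., Momeni, A. and Wager, S. (2022). Smoothness-adaptive contextual bandits. *Oper. Res.* 70.
- Hansen, K. A., Koucký, M. and Miltersen, P. B. (2009). Winning concurrent reachability games requires doubly-exponential patience. *LICS*.
- Howard, R. and Matheson, J. (1972). Risk-sensitive Markov decision processes. *Management Science* 18.
- Jafarnia-Jahromi, M., Jain, R. and Nayyar, A. (2024). A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. *AISTATS*. arXiv:2109.03396.
- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Liu, J., Luo, H., Ratliff, L. and Zhang, Z. (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
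- Maiti, A., Jamieson, K. and Ratliff, L. (2023). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.
- Mertens, J.-F. and Neyman, A. (1981). Stochastic games. *Int. J. Game Theory* 10.
- O'Donoghue, B., Lattimore, T. and Osband, I. (2021). Matrix games with bandit feedback. *UAI*. arXiv:2006.05145.
- Shapley, L. (1953). Stochastic games. *PNAS* 39.
- van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. AMS* 15.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Wei, C.-Y., Hong, Y.-T. and Lu, C.-J. (2017). Online reinforcement learning in stochastic games. *NeurIPS*.
- Wu, Y., Shariff, R., Lattimore, T. and Szepesvári, C. (2016). Conservative bandits. *ICML*.
- Xie, Q., Chen, Y., Wang, Z. and Yang, Z. (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.
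- Zamir, G., Zurek, M. and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Zhang, Y. (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.
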